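# A Short Proof of the Representation Theorem for Algebraic Expected Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng characterized algebraic expected utility, a criterion for lotteries with weights in a partially ordered semiring, by four axioms of von Neumann-Morgenstern type. We give a short and complete proof of this theorem. A single induction, which merges two branches of a lottery, replaces both lemmas of the original proof. One application of the continuity axiom then identifies the order on binary lotteries, a step that the original argument justifies only for total orders. Sufficiency of the axioms is obtained under the original hypotheses. Necessity is false as printed: it uses a normalization of utility and, for noncommutative semirings, the mirror image of one solvability condition. We prove it with these two provisions and show by examples that neither can be omitted.

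## 1 INTRODUCTION

The expected utility theorem of von Neumann and Morgenstern (1944) derives a decision criterion from a few requirements on preferences over lotteries. In the presentation of Luce and Raiffa (1957), each prize is exchanged for a gamble between the best and the worst prize, so that only such gambles remain to be compared.

This method also works without probabilities. Giang and Shenoy (2000, 2001) applied it to ranking functions and to possibility theory, and Giang and Sandilya (2004) applied it to symbolic probability. Weng (2006) gathered these models under the name of algebraic expected utility (AEU), an instance of the generalized expected utility of Chu and Halpern (2003). He gave two axiomatizations. The first postulates the order on binary lotteries. The second, his main result, derives this order from independence and continuity.

The published proof of the second result has two lemmas. One takes two inductions, and the other solves a system of four equations. The sufficiency argument is then outlined, and its last step requires the scale to be totally ordered. Our proof rests on three observations.

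- Merging two branches of a lottery shows, in one induction, that improving the branches improves the lottery.
- Two comparable binary lotteries differ in a single branch of a three-branch lottery. The better pair of weights therefore gives the preferred lottery.
- Conversely, by continuity, the less preferred of two binary lotteries is a mixture of the other with the worst consequence. Such mixing can only lower the pair of weights.

We do not assume that the order is total or that preferences are complete, and we use no outside result.

Section 2 fixes the setting. Section 3 proves both representation theorems. Section 4, on which the proofs do not depend, examines the hypotheses and gives the counterexamples to the printed statement. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 FRAMEWORK

We work in the setting of Weng (2006), where uncertainty is given by a plausibility measure (Friedman and Halpern (1995)) and acts are identified with their lotteries. Weights lie in a semiring.

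**Definition 1** *A semiring $(P,\oplus,\otimes,0,1)$ consists of a commutative monoid $(P,\oplus,0)$ and a monoid $(P,\otimes,1)$ such that $\otimes$ distributes over $\oplus$ on both sides and $0$ is absorbing for $\otimes$.*

We write $\lambda\mu$ for $\lambda\otimes\mu$. This product need not be commutative. The scale $P$ carries a partial order with

$$\lambda\geq\mu\iff\exists\nu\in P,\ \lambda=\mu\oplus\nu. \tag{O}$$

Hence $0$ is the least element and both operations are monotone. Weng displays only the implication from left to right. However, he has $1\geq0$ and treats the operations as monotone (explicitly in his Section 4.4). This gives the other implication, since $\nu=\nu1\geq\nu0=0$ and so $\mu\oplus\nu\geq\mu$.

Utilities lie in the binary scale

$$P_2=\{\alpha=\langle\alpha_1,\alpha_2\rangle\in P\times P:\alpha_1\oplus\alpha_2=1\},$$

which is partially ordered by

$$\alpha\geq_2\beta\iff(\alpha_1\geq\beta_1\text{ and }\beta_2\geq\alpha_2).$$

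Its greatest element is $\top=\langle1,0\rangle$ and its least element is $\bot=\langle0,1\rangle$. Pairs are added, and multiplied on the left by elements of $P$, componentwise. If $\bigoplus_i\lambda_i=1$ and each $\alpha^i$ is in $P_2$, then the mixture $\bigoplus_i\lambda_i\alpha^i$ is in $P_2$ and is monotone in each $\alpha^i$ for $\geq_2$.

Let $X$ be a finite set of consequences. A lottery is a map $\pi:X\to P$ with $\bigoplus_x\pi(x)=1$. A consequence $x$ also denotes the lottery with weight $1$ at $x$ and $0$ elsewhere. When $\bigoplus_i\lambda_i=1$, the compound lottery with branches $\pi_i$ is written $[\lambda_1/\pi_1,\dots,\lambda_k/\pi_k]$, or $[\lambda_i/\pi_i]_i$. The following condition identifies compound lotteries with simple ones.

$R$ (Reduction of lotteries) $\ [\lambda_i/\pi_i]_i(x)=\bigoplus_i\lambda_i\pi_i(x)$ for all $x\in X$.

A preference $\succsim$ is a binary relation on lotteries, with symmetric part $\sim$ and asymmetric part $\succ$. There are a best consequence $\overline x$ and a distinct worst consequence $\underline x$, so that $\overline x\succsim x\succsim\underline x$ for all $x\in X$. The binary lottery with weights $\alpha\in P_2$ is

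$$L(\alpha)=[\alpha_1/\overline x,\ \alpha_2/\underline x].$$

In particular, $L(\top)=\overline x$ and $L(\bot)=\underline x$.

## 3 ALGEBRAIC EU

A utility assignment $u:X\to P_2$ defines the criterion

$$AEU(\pi)=\bigoplus_{x\in X}\pi(x)u(x).$$

We say that $u$ *represents* $\succsim$ if, for all lotteries $\pi$ and $\pi'$,

$$\pi\succsim\pi'\iff AEU(\pi)\geq_2AEU(\pi').$$

In that case $\succsim$ is a preorder, and $\pi\sim\pi'$ means $AEU(\pi)=AEU(\pi')$. We call $u$ *normalized* if $u(\overline x)=\top$ and $u(\underline x)=\bot$.

By $R$ and the semiring laws, both $AEU$ and $L$ preserve mixtures:

$$AEU([\lambda_i/\pi_i]_i)=\bigoplus_i\lambda_i\,AEU(\pi_i),\qquad [\lambda_i/L(\alpha^i)]_i=L\Big(\bigoplus_i\lambda_i\alpha^i\Big). \tag{1}$$

For normalized $u$ we also have

$$AEU(L(\alpha))=\alpha. \tag{2}$$

Weng's first set of axioms is the following.

$C_1$ (Preorder) $\succsim$ is reflexive and transitive.

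$C_2$ (Order over binary lotteries) $\alpha\geq_2\beta\iff L(\alpha)\succsim L(\beta)$.

$C_3$ (Substitutability) If $\pi_i\sim\pi_i'$ for all $i$, then $[\lambda_i/\pi_i]_i\sim[\lambda_i/\pi'_i]_i$.

$C_4$ (Continuity on consequences) For each $x\in X$ there is $\alpha\in P_2$ with $x\sim L(\alpha)$.

These axioms are what the argument of Luce and Raiffa needs.

**Theorem 1** *Under $R$, a preference satisfies $C_1$–$C_4$ iff a normalized assignment represents it.*

**Proof.** For necessity, $C_1$ is clear, $C_3$ follows from (1), and $C_2$ and $C_4$ follow from (2).

For sufficiency, use $C_4$ to choose a normalized $u$ with $x\sim L(u(x))$ for every $x$. By $C_3$ and (1),

$$\pi=[\pi(x)/x]_x\sim[\pi(x)/L(u(x))]_x=L(AEU(\pi)).$$

By $C_1$ and $C_2$, $u$ represents $\succsim$. ∎

The second set of axioms makes no reference to $\geq_2$.

$D_1$ (Preorder) $\succsim$ is reflexive and transitive.

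$D_2$ (Non triviality) $L(\alpha)\sim L(\beta)\Rightarrow\alpha=\beta$.

$D_3$ (Weak independence) If $\pi_1\succsim\pi_2$, then $[\delta_1/\pi_1,\delta_2/\pi]\succsim[\delta_1/\pi_2,\delta_2/\pi]$ for all $\delta\in P_2$ and all $\pi$.

$D_4$ (Continuity) If $\pi_1\succ\pi_2\succ\pi_3$, then $\pi_2\sim[\delta_1/\pi_1,\delta_2/\pi_3]$ for some $\delta\in P_2$.

Axiom $D_3$ applies to either branch, because by $R$ the order of the branches is immaterial. The conclusion of $D_4$ remains true when we only know $\pi_1\succsim\pi_2\succsim\pi_3$: take $\delta=\top$ if $\pi_2\sim\pi_1$, and $\delta=\bot$ if $\pi_2\sim\pi_3$. We use $D_4$ in this form.

Weng places two solvability conditions on the semiring.

$E_1$ If $\alpha\geq_2\beta$, there is $\nu\in P$ with $\alpha_1=\beta_1\oplus\nu$ and $\beta_2=\alpha_2\oplus\nu$.

$E_2$ For all $\lambda,\mu\in P$, there is $\delta\in P_2$ with $(\lambda\oplus\mu)\delta_1=\lambda$ and $(\lambda\oplus\mu)\delta_2=\mu$.

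His proof of the necessity of $D_4$ invokes $E_2$ with the factors in the opposite order, so we give that version a name.

$E_2'$ For all $\lambda,\mu\in P$, there is $\delta\in P_2$ with $\delta_1(\lambda\oplus\mu)=\lambda$ and $\delta_2(\lambda\oplus\mu)=\mu$.

Conditions $E_2$ and $E_2'$ coincide when the product is commutative, as it is for probability, possibility and ranking functions.

We need one lemma. It extends $D_3$ to any number of branches.

**Lemma 1** *Assume $R$, $E_2$, $D_1$ and $D_3$. If $\pi_i\succsim\pi_i'$ for $i=1,\dots,k$, then $[\lambda_i/\pi_i]_i\succsim[\lambda_i/\pi'_i]_i$.*

**Proof.** We use induction on $k$, the case $k=1$ being trivial. For $k\geq2$, put $\sigma=\lambda_1\oplus\lambda_2$. By $E_2$, choose $\delta\in P_2$ with $\sigma\delta_1=\lambda_1$ and $\sigma\delta_2=\lambda_2$. Applying $D_3$ to each branch in turn gives

$$\rho:=[\delta_1/\pi_1,\delta_2/\pi_2]\succsim[\delta_1/\pi'_1,\delta_2/\pi'_2]=:\rho'.$$

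By $R$, the lotteries to be compared equal $[\sigma/\rho,\lambda_3/\pi_3,\dots,\lambda_k/\pi_k]$ and $[\sigma/\rho',\lambda_3/\pi'_3,\dots,\lambda_k/\pi'_k]$. These have $k-1$ branches, so the induction hypothesis applies. ∎

We state the main theorem so that each direction shows what it uses.

**Theorem 2** *Assume $R$, $E_1$ and $E_2$.*

*(i) (Necessity) A preference represented by an assignment $u$ satisfies $D_1$ and $D_3$. It satisfies $D_2$ if $u$ is normalized, and $D_4$ if $E_2'$ holds.*

*(ii) (Sufficiency) A preference satisfying $D_1$–$D_4$ is represented by a normalized assignment.*

*Thus, under $E_2'$, and in particular over a commutative semiring, $D_1$–$D_4$ hold iff a normalized assignment represents the preference.*

**Proof.** (i) Axiom $D_1$ is clear, $D_2$ follows from (2), and $D_3$ follows from (1) and the monotonicity of mixtures.

For $D_4$, let $\alpha\geq_2\beta\geq_2\gamma$ be the utilities of $\pi_1,\pi_2,\pi_3$. Condition $E_1$ supplies $\nu$ for the pair $(\alpha,\beta)$ and $\xi$ for the pair $(\beta,\gamma)$. With $\kappa=\langle\gamma_1,\alpha_2\rangle\in P\times P$, its four equations give

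$$\alpha=\kappa\oplus\langle\xi\oplus\nu,0\rangle,\qquad\beta=\kappa\oplus\langle\xi,\nu\rangle,\qquad\gamma=\kappa\oplus\langle0,\xi\oplus\nu\rangle.$$

By $E_2'$, choose $\delta\in P_2$ with $\delta_1(\xi\oplus\nu)=\xi$ and $\delta_2(\xi\oplus\nu)=\nu$. Then $\delta_1\alpha\oplus\delta_2\gamma=\kappa\oplus\langle\xi,\nu\rangle=\beta$, so $[\delta_1/\pi_1,\delta_2/\pi_3]\sim\pi_2$ by (1).

(ii) Axiom $C_1$ is $D_1$, Lemma 1 gives $C_3$, and $D_4$ applied to $\overline x\succsim x\succsim\underline x$ gives $C_4$. By Theorem 1, it remains to prove $C_2$.

Suppose that $\alpha\geq_2\beta$. With $\nu$ from $E_1$, Lemma 1 gives

$$L(\alpha)=[\beta_1/\overline x,\ \nu/\overline x,\ \alpha_2/\underline x]\ \succsim\ [\beta_1/\overline x,\ \nu/\underline x,\ \alpha_2/\underline x]=L(\beta). \tag{3}$$

Conversely, suppose that $L(\alpha)\succsim L(\beta)$. By (3) we also have $L(\beta)\succsim L(\bot)$. So $D_4$ and (1) give $\delta\in P_2$ with $L(\beta)\sim L(\delta_1\alpha\oplus\delta_2\bot)$. By $D_2$ and the monotonicity of mixtures,

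$$\beta=\delta_1\alpha\oplus\delta_2\bot\ \leq_2\ \delta_1\alpha\oplus\delta_2\alpha=\alpha. \tag{4}$$

This proves $C_2$. ∎

## 4 PROPERTIES OF THE HYPOTHESES

We show that $E_1$ is often automatic, that continuity is needed in (4), and that the provisions we have made explicit cannot be dropped.

### 4.1 Redundancy of the First Solvability Condition

**Proposition 1** *Every commutative semiring ordered by (O) satisfies $E_1$.*

**Proof.** If $\alpha\geq_2\beta$, then $\alpha_1\beta_2\geq\beta_1\alpha_2=\alpha_2\beta_1$. Write $\alpha_1\beta_2=\alpha_2\beta_1\oplus\nu$. Then

$$\alpha_1=\alpha_1\beta_1\oplus\alpha_1\beta_2=(\alpha_1\oplus\alpha_2)\beta_1\oplus\nu=\beta_1\oplus\nu,$$

$$\beta_2=\alpha_1\beta_2\oplus\alpha_2\beta_2=\alpha_2(\beta_1\oplus\beta_2)\oplus\nu=\alpha_2\oplus\nu.$$

These are the equations of $E_1$. ∎

Over a commutative semiring, the equivalence in Theorem 2 therefore needs only $R$ and $E_2$.

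### 4.2 Role of Continuity

Weng deduces the converse of (3) from (3) and $D_2$ alone, and he remarks that $C_4$ could replace $D_4$. This works when $\geq_2$ is total, but it fails in general.

Take $P=\{(0,0)\}\cup(0,\infty)^2$ with coordinatewise operations and the order (O). Division gives $E_2$, and Proposition 1 gives $E_1$. Let $X=\{\overline x,\underline x\}$, and rank lotteries by comparing the real vectors $\pi(\overline x)$ lexicographically. Axioms $D_1$, $D_2$ and $C_4$ hold. So does $D_3$, because translations and multiplications by elements of $P$ preserve the weak lexicographic order.

Now let $\pi(\overline x)=(\frac12,\frac23)$ and $\pi'(\overline x)=(\frac12,\frac13)$, so that $\pi\succ\pi'$. For every $u$, corresponding components of $AEU(\pi)$ and $AEU(\pi')$ have the same first real coordinate. Under (O), two comparable elements of $P$ with the same first coordinate are equal. Hence $AEU(\pi)$ and $AEU(\pi')$ are equal or incomparable, and no assignment represents $\succsim$.

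### 4.3 Role of the Mirror Condition

Without $E_2'$, necessity of $D_4$ can fail. Let $P$ be the chain $0<q<p<1$, with $\oplus=\max$ and the following product, where rows give the left factor.

| $\otimes$ | $0$ | $q$ | $p$ | $1$ |
|---|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ | $0$ |
| $q$ | $0$ | $0$ | $0$ | $q$ |
| $p$ | $0$ | $q$ | $p$ | $p$ |
| $1$ | $0$ | $q$ | $p$ | $1$ |

The product is associative, being that of the zero matrix, the identity matrix and

$$p=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad q=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

It distributes over $\max$ because all rows and columns are nondecreasing. Condition $E_1$ holds with $\nu=\min(\alpha_1,\beta_2)$. For $E_2$, we may assume $\lambda\geq\mu$ by symmetry. Row $\lambda$ then contains $\mu$, say $\mu=\lambda\eta$, and $\delta=\langle1,\eta\rangle$ works.

Every preference represented by a normalized assignment satisfies

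$$L(\langle p,1\rangle)\succ L(\langle q,1\rangle)\succ L(\bot).$$

The utility of a mixture of the two outer lotteries has first component $\delta_1p\in\{0,p\}$, which is never $q$. So $D_4$ fails, although $R$, $E_1$ and $E_2$ hold. By Theorem 2(ii), no preference over this semiring satisfies all of $D_1$–$D_4$.

### 4.4 Role of the Normalization and of the Order

Weng states both theorems for arbitrary assignments. Take $P=\{0,1\}$ with $\max$ and $\min$, let $X=\{\overline x,\underline x\}$, and set $u(\overline x)=\langle1,1\rangle$ and $u(\underline x)=\bot$. The represented preference has $\overline x\succ\underline x$, but also $L(\langle1,1\rangle)\sim L(\top)$. It violates both $C_2$ and $D_2$, so the normalization cannot simply be omitted.

Nor would the left-to-right half of (O) be enough. On $(\mathbb R^+,+,\times)$, keep only those comparisons $\lambda\geq\mu$ of the usual order in which $\lambda=\mu$, $\mu=0$ or $\lambda=1$. That half of (O) still holds, as do $E_1$ and $E_2$. Ordinary expected utility on two consequences satisfies $D_1$–$D_4$ and has infinite strict chains. It has no representation, since chains in $P_2$ now have at most three elements.

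## 5 RELATED WORKS

The model, the axioms and the two representation theorems are due to Weng (2006). His proof of Theorem 2 is the only earlier one we know at this level of generality. Ours compares with it as follows.

- His first lemma extends $E_2$ to $k$ terms by one induction, and obtains substitution of indifferent branches by a second. We merge only two branches at a time, so the extension of $E_2$ is never needed.
- He observes that a $k$-branch form of $D_3$ would imply $C_3$. Lemma 1 derives that form from the axioms, and this is what shortens the rest of the proof.
- His second lemma constructs an auxiliary lottery by solving four equations with $E_1$ and $E_2$. It is replaced by the single line (3).
- His final step does not cover partial orders, as Section 4.2 shows. Line (4) covers all orders at once.
- Our verification of $D_4$ is his computation, with the same $\nu$ and $\xi$, arranged around the common part $\kappa$.

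The proof of Theorem 1 is that of Luce and Raiffa (1957), as adapted to pairs of weights by Giang and Shenoy (2000, 2001) and by Giang and Sandilya (2004). The last of these papers allows partial orders, but it postulates the order on canonical acts. Weng (2013) later axiomatized a class of qualitative instances of AEU, in which addition is idempotent and the product is a triangular norm.

The merging step of Lemma 1 is the familiar induction that passes from binary to finite convex combinations. Abstract versions appear in Jacobs (2009) for real weights and in Cho (2019) for weights in a division effect monoid.

## 6 CONCLUSION

Beyond the classical reduction to binary lotteries, the sufficiency of Weng's axioms requires one induction and the two lines (3) and (4). The argument applies to partially ordered and noncommutative semirings without change. Necessity holds with the normalization and the mirror condition that the original proof uses tacitly, and it can fail without either. Over commutative semirings, the normalized equivalence needs only one of the two solvability conditions. We leave open whether $E_1$ can also be removed in the noncommutative case.
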